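\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}

\title{The cost of controlling a linear system\\ with the minimum number of bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The controller of a $d$-dimensional linear plant with nondegenerate Gaussian noise receives one of $M$ symbols per time step. Stabilization is possible once $M$ exceeds the product $a$ of the unstable eigenvalue moduli. Codes known to approach the directed-information lower bound on the quadratic cost, however, spend extra bits that are not available when $M$ is close to $a$. We show that an arbitrarily small rate margin is enough, at a quasi-polynomial price. For every $M\ge2$ and $\epsilon\in(0,1]$, the optimal excess cost of deterministic fixed-rate codes is at most $\exp(C\log^2L)$ times the lower bound at rate $\log M-\epsilon$, where $L=2+\epsilon^{-1}\log M$ and $C$ is universal. The factor depends on neither the plant nor its dimension. Against the lower bound at rate $\log M$ itself, the factor is $(2+d\log M/\min\{1,\log(M/a)\})^{C\log 2d}$ for every $M\ge\lfloor a\rfloor+1$. The decoder keeps a list of candidate trajectories, which is pruned by hyperplanes that balance intrinsic volumes at several scales. We also show that $M\le a$ symbols cannot stabilize a plant even in probability, provided that the initial state has a density and the i.i.d. noise is nonconstant on the unstable modes. For such noise this proves a conjecture of Kostina, Peres, Ranade and Sellke.
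\end{abstract}

\begin{IEEEkeywords}
Linear stochastic control, fixed-rate quantization, rate--cost tradeoff, data rate theorem, Wills functional.
\end{IEEEkeywords}

\section{Introduction}

How well can a plant be controlled over a link that barely suffices to stabilize it? Let
\begin{equation}\label{eq:plant}
X_{n+1}=AX_n+Z_n-BU_n,\qquad X_n\in\mathbb R^d,
\end{equation}
with $(A,B)$ stabilizable. Unless stated otherwise, $X_1,Z_1,Z_2,\ldots$ are independent nondegenerate Gaussian vectors and $Z_n\sim\mathcal N(0,\Sigma)$. As in \cite{KPRS}, an \emph{$M$-bin causal quantizer-controller} sends a symbol $\mathsf f_n(X_1,\ldots,X_n)\in\{1,\ldots,M\}$ at time $n$, and $U_n$ is a function of the first $n$ symbols. There is no shared randomness. Put
\[
a=\prod_{i=1}^d\max\{1,|\lambda_i(A)|\}.
\]
The smallest alphabet that permits mean-square stability has $\lfloor a\rfloor+1$ letters \cite{NE,Yuksel,KPRS}.

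Logarithms are natural, $|x|_Q^2=x^\top Qx$, and $C$ denotes universal constants. Fix weights $Q,Q_u\succ0$. Let $S\succ0$ solve the Riccati equation $S=Q+A^\top SA-\Theta$, where
\[
\mathsf K=(Q_u+B^\top SB)^{-1}B^\top SA,\qquad \Theta=\mathsf K^\top(Q_u+B^\top SB)\mathsf K .
\]
A controller that sees the state pays $\tr S\Sigma$ per step. The quantity of interest is the excess cost due to quantization,
\[
D^\star(M)=\inf\ \limsup_{n\to\infty}\frac1n\sum_{l=1}^n\E\big[|X_l|_Q^2+|U_l|_{Q_u}^2\big]-\tr S\Sigma ,
\]
where the infimum is over $M$-bin causal quantizer-controllers.

Call a matrix $P$ \emph{feasible} if $0\prec P\preceq APA^\top+\Sigma$, and define
\[
r(P)=\frac12\log\frac{\det(APA^\top+\Sigma)}{\det P},\qquad
\D(R)=\inf\{\tr\Theta P: P\text{ feasible},\ r(P)\le R\}.
\]
This convex program gives the least excess cost of a policy whose directed information rate is at most $R$, and it is finite for $R>\log a$ \cite{TEM}. An $M$-bin quantizer-controller has directed information rate at most $\log M$. Hence, for $M>a$,
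\begin{equation}\label{eq:lower}
D^\star(M)\ge\D(\log M).
\end{equation}
Our main result is an upper bound in terms of the same function. It holds for all plants and all alphabets, including $M=2$.

\begin{thm}[achievability]\label{thm:main}
Let $M\ge2$, $0<\epsilon\le1$ and $L=2+\epsilon^{-1}\log M$. Then
\[
D^\star(M)\le L^{C\log(2\min\{d,L\})}\ \D(\log M-\epsilon).
\]
\end{thm}

The factor is polynomial in $L$ for each fixed dimension, and it is at most $\exp(C\log^2L)$ in all dimensions. It does not involve the spectrum of $A$, the conditioning of its eigenvectors, the noise covariance or the weights. If a dependence on $d$ is allowed, the two sides can be compared at the same rate.

\begin{thm}[no rate margin]\label{thm:same}
Let $M\ge\lfloor a\rfloor+1$ and $\epsilon_0=\min\{1,\log(M/a)\}$. Then
\[
\D(\log M)\le D^\star(M)\le\Big(2+\frac{d\log M}{\epsilon_0}\Big)^{C\log 2d}\ \D(\log M).
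\]
\end{thm}

Every smaller alphabet fails in a much stronger sense than having infinite cost.

\begin{thm}[converse]\label{thm:conv}
In \eqref{eq:plant}, let $X_1$ have any density, and let the $Z_n$ be i.i.d., independent of $X_1$, and not necessarily Gaussian. Suppose that $Z_1$ is not almost surely constant modulo the stable subspace of $A$. If $M\le a$, then $\mathbb P[X_n\in\mathcal I]\to0$ for every $M$-bin causal quantizer-controller and every bounded Borel set $\mathcal I$.
\end{thm}

For scalar plants, Kostina, Peres, Ranade and Sellke \cite{KPRS} proved this when $M<a$ and conjectured it when $M=a$. Some assumption on the noise is needed: if $a=M=2$, $Z_n=0$ and $X_1$ is bounded, then bisection stabilizes the plant.

The fixed-rate schemes of Nair and Evans \cite{NE}, Y\"uksel \cite{Yuksel} and Kostina et al.\ \cite{KPRS} reach the minimum alphabet, but they are designed only to keep a moment finite. The last of these papers closes by asking about the tradeoff between rate and cost, and about how closely the information-theoretic lower bound can be approached. Khina et al.\ \cite{Khina} construct the greedily optimal fixed-rate quantizer for scalar plants. Keeler, Linder and Y\"uksel \cite{KLY} treat the limit of large alphabets.

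The lower bound goes back to Tatikonda, Sahai and Mitter \cite{TSM} and was developed in \cite{TEM,KH}. General upper bounds that accompany it use variable-length codes and have an additive gap in rate. For dithered quantization the gap is one bit plus a term linear in the number of measured directions \cite{Tanaka,CTH}. For lattice quantization it is logarithmic in $d$ at high rate \cite{KH}. The recent bound of Atay, Chandrasekaran and Kostina \cite{ACK} is dimension-free, with a gap of $\log_2(R+3.4)+2$ bits at an information rate of $R$ bits. Such bounds give no guarantee for a link that carries one bit per step. A gap can be diluted to $\epsilon$ by sending one description every $\Omega(1/\epsilon)$ steps. But an unstable mode grows during the wait, and the cost becomes exponential in $1/\epsilon$ even for a scalar plant.

We replace that exponential by a quasi-polynomial, using a long block code without waiting for the block to end. The block code combines Gaussian gain--shape codebooks, in the spirit of Sakrison \cite{Sakrison}, with an adaptive range as in \cite{NE,Yuksel,KPRS}. The new part is the procedure that removes its delay. Lists of surviving paths are classical in tree coding \cite{AB}. Intrinsic volumes, and Steiner polynomials at several scales, have served as potentials for hyperplane queries in contextual search \cite{PLS,LPS}. There a query need only make a constant amount of progress. Here all but a small fraction of each bit must be useful, at every relevant scale at once.

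Section~\ref{sec:ach} presents the scheme and proves Theorem~\ref{thm:main}. Section~\ref{sec:conv} proves Theorem~\ref{thm:conv}, and Section~\ref{sec:same} proves Theorem~\ref{thm:same}. Three auxiliary lemmas are proved in the Appendix.

\section{Achievable scheme}\label{sec:ach}

\subsection{The idea}

It suffices to track the uncontrolled process $\xi_1=X_1$, $\xi_{n+1}=A\xi_n+Z_n$. Both parties know $X_n-\xi_n$, since it is a function of past controls. Given an estimate $\hat\xi_n$, the controller applies $U_n=\mathsf K(\hat\xi_n+X_n-\xi_n)$. Completing the square in the Riccati equation bounds the excess cost by the \emph{distortion}
\[
\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\E|\xi_l-\hat\xi_l|_\Theta^2 .
\]

If the encoder could wait $T$ steps, it could pick a good reproduction path from a codebook of about $e^{RT}$ paths. It cannot wait, and it does not yet know which path it will pick. By running a linear filter, however, it can compute a point $p_n$ near which that path is certain to pass. The decoder therefore keeps all paths as candidates, and the encoder reports on which side of various hyperplanes $p_n$ lies. Candidates on the wrong side are deleted, and those near the hyperplane survive either answer. If each symbol divides the list by nearly $M$, the list stays bounded and almost no rate is lost.

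A bounded list can still have a large diameter. A cut that balances the number of candidates may barely shorten their convex hull $K$, while a cut that halves its length may be badly unbalanced. The margin $\epsilon$ leaves no room to alternate between the two. We instead balance a single potential built from the Wills functional
\[
W(K)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(x,K)^2/2}\,dx,\qquad W(\emptyset)=0.
\]
For a box with sides $l_i$ we have $W(K/t)=\prod_i\big(1+l_i/(t\sqrt{2\pi})\big)$. Thus $W(K/t)$ plays the role of a covering number at scale $t$.

A cut perpendicular to a diameter is almost additive for $W(K/t)$ whenever $t$ is well below the diameter. At each remaining scale, $W$ is at most about the square root of its value at the next finer scale, and is too small to matter. The permitted value of $\log W$ can thus be halved from one scale to the next. After logarithmically many scales it is small enough to bound the diameter.

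\subsection{The algorithm}

We first treat alphabets of moderate size. Section~\ref{sec:small} reduces the general case to this one.

\begin{prop}\label{prop:core}
Let $L$ be an integer larger than a universal constant, let $L^8\le M\le e^L$, and let $\Theta\succ0$ be arbitrary. Let $P$ be feasible with $R=r(P)\le\log M-1/L$, and put $D=\tr\Theta P$. Then some $M$-bin causal code has distortion at most $L^{C\log(2\min\{d,L\})}D$.
\end{prop}

Throughout its proof, inequalities between explicit functions of $L$ are understood for large $L$. We begin by converting $P$ into a pair of norms.

\begin{lemma}\label{lem:norms}
After a linear change of coordinates, there is a diagonal matrix $0\prec\Gamma\preceq I$ with
\begin{equation}\label{eq:norms}
\Theta+A^\top\Gamma A=I,\qquad \det\Gamma=e^{-2R},\qquad \tr\Gamma\Sigma=D.
\end{equation}
\end{lemma}
\begin{proof}Appendix~\ref{app:norms}.\end{proof}

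We work in these coordinates, in which $|x|_\Theta\le|x|$ and $|Ax|_\Gamma\le|x|$. Set
\[
\eta=\frac1{10L},\quad \delta=L^{-3},\quad T=L^4,\quad \rho=2L^4,\quad N=e^{(R+4\eta)T},\quad \Xi=e^{L^6},
\]
\[
F=A\Gamma,\qquad H=\Gamma(I-\Gamma),\qquad G=(\Gamma^{-1}-I)^{1/2}.
\]
For $y=(y_1,\ldots,y_T)\in(\mathbb R^d)^T$ let $G_ky=\sum_{l\le k}A^{k-l}Gy_l$. We call $\hat y$ \emph{admissible} for $y$ if $\max_k|G_k(y-\hat y)|\le\rho$.

\begin{lemma}\label{lem:code}
There is a random set $\cC\subset(\mathbb R^d)^T$ of at most $N$ codewords with the following properties.
\begin{enumerate}
\item[(a)] In every realization, each $y$ with $|y|\le1$ has an admissible codeword, and $|G\hat y_k|_\Gamma\le3\rho$ for all $\hat y\in\cC$ and all $k$.
\item[(b)] For every $|y|\le1$ and $v\in\mathbb R^d$,
\[
\E\min_{\hat y\in\cC\text{ admissible}}|v+G_T(y-\hat y)|^2\le|v|^2+(1-\delta)|y|^2+e^{-L}.
\]
\end{enumerate}
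\end{lemma}
\begin{proof}Appendix~\ref{app:code}.\end{proof}

Time $n=(j-1)T+k$, with $1\le k\le T$, is step $k$ of block $j$. The encoder privately computes a \emph{reference} $p_n$, starting from $p_0=0$. Write
\[
x_n=\xi_n-Ap_{n-1},\qquad e_n=\xi_n-p_n,\qquad\text{so that}\qquad x_{n+1}=Ae_n+Z_n .
\]
Let $x^{(j)}$ be the value of $x_n$ at the first step of block $j$. In that block the encoder does the following.

\begin{enumerate}
\item \emph{Range.} It computes the energy forecast
\begin{equation}\label{eq:q}
q_j=D+\sum_{l\ge0}\Xi^{-\lfloor l/T\rfloor}|F^lx^{(j)}|_H^2 .
\end{equation}
The range $h_j$ is the least of the numbers $2^ih_{j-1}$, $-1\le i\le L^7$, whose square is at least $L^{11}q_j$. Here $h_0=1$. If none qualifies, $h_j$ is the largest of them and the block \emph{overflows}.

\item \emph{Filter.} At step $k$ it sets $y_k=H^{1/2}x_n$, as long as this keeps $\sum_{l\le k}|y_l|^2\le h_j^2$. From the first violation to the end of the block, the filter is \emph{off} and $y_k=0$. For $k<T$ it sets $p_n=Ap_{n-1}+Gy_k$.

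\item \emph{Codeword.} At step $T$, let $v=x_n-Gy_T$. Among the codewords $\hat y\in\cC_j$ admissible for $y/h_j$, it chooses one minimizing $|v+w|$, where $w=G_T(y-h_j\hat y)$. It sets $p_n=Ap_{n-1}+Gy_T-w$, so that $e_n=v+w$.
\end{enumerate}

The law of $(v,y,h_j)$ depends only on $\cC_1,\ldots,\cC_{j-1}$. By Lemma~\ref{lem:code} and Fubini's theorem, we can therefore fix deterministic codebooks $\cC_j$, one after another, so that
\begin{equation}\label{eq:jump}
\E|v+w|^2\le\E\big[|v|^2+(1-\delta)|y|^2+e^{-L}h_j^2\big].
\end{equation}

A \emph{candidate} in block $j$ is an element of $\cC_1\times\cdots\times\cC_j$. Its first $j-1$ entries form its \emph{prefix}. Its \emph{position} follows
\[
c_0=0,\qquad c_n=Ac_{n-1}+h_jG\hat y^{(j)}_k ,
\]
where $\hat y^{(j)}$ is its entry for the block containing $n$. The \emph{true} candidate consists of the codewords chosen in Step 3. During the block the encoder knows only its prefix. Whichever codeword is eventually chosen, admissibility guarantees that its position satisfies
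\begin{equation}\label{eq:near}
|c_n-p_n|\le\rho h_j,
\end{equation}
with $c_n=p_n$ at the end of the block.

Both parties maintain a list of candidates. Initially it contains only the empty sequence.

\begin{enumerate}
\setcounter{enumi}{3}
\item \emph{Header.} The first symbol of block $j$ carries $h_j/h_{j-1}$ and one service bit. These take at most $L^8$ values, which leaves $m=\lfloor M/L^8\rfloor$ values for Step 6. At all other steps $m=M$. At the start of the block, each member of the list is replaced by all of its extensions by $\cC_j$.

\item \emph{Service bits.} Blocks are grouped into rounds of $L^6$ blocks. During a round, the service bits spell out the index of the true candidate in the list as it stood just before the round began. At the end of the round, all candidates that do not extend that one are deleted.

\item \emph{Cut.} The list is covered by $m$ sublists, constructed in the proof of Lemma~\ref{lem:list}. Using $p_n$ and the true prefix, the encoder names one of them, and it becomes the new list. The estimate $\hat\xi_n$ is the position of its first member.
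\end{enumerate}

\subsection{Overview of the analysis}

The analysis has two independent parts. The first is probabilistic and concerns only Steps 1--3.

\begin{lemma}\label{lem:ref}
The reference and the ranges satisfy
\[
\limsup_{n\to\infty}\frac1n\sum_{l\le n}\E|e_l|_\Theta^2\le2D,\qquad
\limsup_{J\to\infty}\frac1J\sum_{j\le J}\E h_j^2\le L^{19}D .
\]
\end{lemma}

The second is geometric and holds for every noise sequence. Set
\[
\mu=L^{31},\qquad \sigma=L^{-25},\qquad d'=\min\{d,L^{22}\},\qquad i_*=\lceil\log_2d'\rceil .
\]
Define a slowly decaying envelope of the ranges by $s_0=1$ and $s_n=\max\{h_j,(1-\sigma)s_{n-1}\}$ for $n$ in block $j$.

\begin{lemma}\label{lem:list}
The sublists in Step 6 can be chosen so that the true candidate is never deleted, the list has at most $2^{L^6}$ members at the end of each block, and
\[
|\hat\xi_n-p_n|\le L^{99}\mu^{i_*+1}s_n\qquad\text{for all }n.
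\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We have $s_n^2\le h_j^2+(1-\sigma)s_{n-1}^2$. By Lemma~\ref{lem:ref}, the long-run average of $\E s_n^2$ is at most $\sigma^{-1}L^{19}D=L^{44}D$. The distortion is therefore at most $4D+2L^{242}\mu^{2i_*+2}D$. Finally, $i_*+1\le C\log(2\min\{d,L\})$.
\end{proof}

\subsection{Precise analysis}

We start with the geometry.

\begin{lemma}\label{lem:wills}
Let $K,K'$ be nonempty compact convex sets.
\begin{enumerate}
\item[(i)] $W$ is monotone, invariant under isometries, and multiplicative over orthogonal products. A segment of length $l\ge0$ has $W=1+l/\sqrt{2\pi}$.
\item[(ii)] Linear contractions do not increase $W$, and $W(\Gamma^{-1/2}K)\le e^RW(K)$.
\item[(iii)] For $\lambda\ge1$, $W(\lambda K)\le W(K)^\lambda$ and $W(K)^2\le W(\lambda K)W(K/\lambda)$.
\item[(iv)] $W(K+K')\le W(K/\sqrt{1-\sigma})\,W(K'/\sqrt\sigma)$.
\item[(v)] If $K$ is the convex hull of at most $e^{L^6}$ points in a ball of radius $t\le1$, then $\log W(K)\le2tL^3$.
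\item[(vi)] Suppose that $K$ has width at least $\Delta$ in the unit direction $\nu$, and that $\log W(K)\le b$ with $b\ge1$. For any $\tau\in\mathbb R$, the sets $K_-=K\cap\{\langle\nu,x\rangle\le\tau+1\}$ and $K_+=K\cap\{\langle\nu,x\rangle\ge\tau-1\}$ satisfy
\[
W(K_-)+W(K_+)\le(1+41b/\Delta)\,W(K).
\]
\end{enumerate}
\end{lemma}
\begin{proof}Appendix~\ref{app:wills}.\end{proof}

Let $g=30\log L$ and $b_i=(2+2^{-i}d')g$, so that
\[
b_i=b_{i-1}/2+g,\qquad b_{i_*}\le3g .
\]
For a set $\cS$ of candidates at step $k$ of a block, let $K$ be the convex hull of their positions at the current time $n$. The potential is
\begin{equation}\label{eq:Psi}
\Psi_n(\cS)=\delta N^{k/T-2}|\cS|+\sum_{i=0}^{i_*}e^{-b_i}W_i,\qquad
W_i=W\Big(\frac{K}{\mu^{i+1}s_n}\Big).
\end{equation}
At time $0$ we take $k=T$. Deleting candidates does not increase $\Psi_n$. Moreover,
\begin{equation}\label{eq:crude}
\Psi_n(\cS)\le e^{2L}\quad\Longrightarrow\quad|\cS|\le e^{L^6}\ \text{ and }\ \log W_i\le L^{23}\ \text{ for }0\le i\le i_* .
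\end{equation}

The next lemma is the central step. It says that a single question, which the encoder can answer without delay, divides the potential in any desired proportion with almost no loss.

\begin{lemma}\label{lem:split}
Let $\cS$ be a set of candidates at time $n$ whose paths agree except in the last $T'=2L^{10}$ steps. Suppose that $\Psi_n(\cS)\le V$ with $1\le V\le e^{2L}$, and let $0<\alpha\le1/2$. Then there are subsets $\cS_-,\cS_+$ of $\cS$ with
\[
\Psi_n(\cS_-)\le\alpha V,\qquad\Psi_n(\cS_+)\le(1+6\delta)(1-\alpha)V ,
\]
and with the following property. For every prefix and every point $p$, one of the two subsets contains all members of $\cS$ that have this prefix and lie within $\rho s_n$ of $p$.
\end{lemma}

\begin{proof}
Assume that $\cS$ is nonempty, and rescale so that $s_n=1$. Put $\Delta=L^{27}$. Call scale $i$ \emph{active} if $\operatorname{diam}K\ge\Delta\mu^{i+1}$.

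\emph{Inactive scales are negligible.} We claim that
\begin{equation}\label{eq:inactive}
\sum_{i\text{ inactive}}e^{-b_i}W_i\le\delta V .
\end{equation}
Let $i\ge1$ be inactive. Then $K/\mu^{i+2}$ has diameter at most $L^{-4}$, so $W(K/\mu^{i+2})\le e$ by \eqref{eq:crude} and Lemma~\ref{lem:wills}(v). By part (iii),
\[
W_i^2\le eW_{i-1}\le eVe^{b_{i-1}} .
\]
Hence $e^{-b_i}W_i\le2e^{-g}V$.

Now let $i=0$ be inactive. Up to a common translation, each position has the form $\sum_{l<T'}A^lv_l$, where $|v_l|_\Gamma\le3\rho(1-\sigma)^{-T'}\le6\rho$ by Lemma~\ref{lem:code}(a). The matrix $A^l\Gamma^{-1/2}$ is a product of $l+1$ copies of $\Gamma^{-1/2}$ and $l$ copies of the contraction $\Gamma^{1/2}A$. Each of its exterior powers therefore has norm at most $e^{(l+1)R}$. It follows that at most $T'L$ of its singular values exceed $e$.

Let $\mathcal E$ be the span of the corresponding left singular vectors, over all $l<T'$. Then $\dim\mathcal E\le d'$. The projection of $K/\mu$ on $\mathcal E$ lies in a cube of side $\Delta$. Its projection on $\mathcal E^\perp$ lies in a ball of radius $6e\rho T'/\mu\le L^{-16}$. By Lemma~\ref{lem:wills}(i) and (v),
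\[
W_0\le e(1+\Delta)^{d'}\le e^{(d'+1)g}=e^{b_0-g}.
\]
Since $2(i_*+1)e^{-g}\le\delta$, this proves \eqref{eq:inactive}.

\emph{The cut.} Let $\nu$ be a unit vector along a diameter of $K$, chosen arbitrarily if $K$ is a point. Partition $\mathbb R$ into intervals of length $\mu$. A candidate at position $c$ is \emph{compatible} with each interval within distance $\rho$ of $\langle\nu,c\rangle$. Under a uniformly random shift of the partition, a candidate is compatible with $1+2\rho/\mu\le1+\delta$ intervals on average. Fix a shift with at most $(1+\delta)|\cS|$ compatible pairs.

For each interval and each prefix, form the \emph{atom} of all members of $\cS$ that have that prefix and are compatible with that interval. An atom has at most $N$ members. Order the nonempty atoms by their intervals from left to right, breaking ties arbitrarily. Let $\cS_-$ be the union of the longest initial segment of atoms whose union has potential at most $\alpha V$. Let $\cS_+$ be the union of the remaining atoms.

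The candidates with a given prefix that lie within $\rho$ of $p$ all belong to the atom of that prefix and of the interval containing $\langle\nu,p\rangle$. This gives the last assertion of the lemma.

\emph{The loss.} Suppose that $\cS_+$ is nonempty, and let $\cS'$ be $\cS_-$ together with the next atom. Then $\Psi_n(\cS')>\alpha V$. We bound $\Psi_n(\cS')+\Psi_n(\cS_+)$ term by term.

For the counting term, $|\cS'|+|\cS_+|\le(1+\delta)|\cS|+N$, and its coefficient in \eqref{eq:Psi} is at most $\delta/N$.

Let $\tau$ be the midpoint of the interval of the shared atom. The positions of $\cS'$ satisfy $\langle\nu,c\rangle\le\tau+\mu$, and those of $\cS_+$ satisfy $\langle\nu,c\rangle\ge\tau-\mu$. At an active scale, Lemma~\ref{lem:wills}(vi) with $b=L^{23}$ shows that their two Wills terms sum to at most $(1+\delta)W_i$. At an inactive scale they sum to at most $2W_i$. Using \eqref{eq:inactive},
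\[
\Psi_n(\cS')+\Psi_n(\cS_+)\le(1+\delta)V+\delta+\delta V\le(1+3\delta)V .
\]
Therefore $\Psi_n(\cS_+)\le(1-\alpha+3\delta)V\le(1+6\delta)(1-\alpha)V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We show by induction that after the cut at step $k$ of any block, the list contains the true candidate and
\begin{equation}\label{eq:inv}
\Psi_n\le\psi_k:=\max\{1,\,2L^8e^{-5\eta k}\}.
\end{equation}
Note that $\psi_T=1$ and that the initial list has $\Psi_0\le1$. At the end of a block, \eqref{eq:inv} gives $|\cS|\le N/\delta\le2^{L^6}$, so Step 5 has enough service bits. All candidates then agree on everything before the start of the previous round. In particular they agree except in the last $2L^6T=T'$ steps, as Lemma~\ref{lem:split} requires.

\emph{Growth between cuts.} The counting term grows by at most $N^{1/T}=e^{R+4\eta}$ per step. This includes the first step of a block, where the list grows by a factor of at most $N$ and $k$ returns to $1$.

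Let $K$ be the hull after the cut at time $n-1$, and let $K'$ be the hull before the cut at time $n$. Then $K'\subset AK+K''$, where $K''$ is the hull of at most $N$ vectors of $\Gamma$-norm at most $3\rho s_n$. For $t=\mu^{i+1}$, parts (ii) and (iv) of Lemma~\ref{lem:wills} give
\[
W\Big(\frac{K'}{ts_n}\Big)\le e^R\,W\Big(\frac{K}{ts_n\sqrt{1-\sigma}}\Big)\,W\Big(\frac{\Gamma^{1/2}K''}{ts_n\sqrt\sigma}\Big).
\]
The last factor is at most $e^{\eta}$ by part (v). Since $s_n\ge(1-\sigma)s_{n-1}$ and $(1-\sigma)^{-3/2}\le1+2\sigma$, part (iii) and \eqref{eq:crude} bound the middle factor by
\[
e^{2\sigma L^{23}}W\big(K/(ts_{n-1})\big)\le e^\eta\, W\big(K/(ts_{n-1})\big).
\]
The whole potential thus grows by at most $e^{R+4\eta}\le Me^{-6\eta}$. We have $m=M$ for $k>1$ and $M\le2L^8m$ for $k=1$. In both cases the potential before the cut is at most $m\psi_ke^{-\eta}$.

\emph{The cut.} Divide the $m$ available values into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Apply Lemma~\ref{lem:split} with $\alpha=\lfloor m/2\rfloor/m$, and repeat within each group until single values remain. A group of $m'$ values at depth $l$ receives a sublist of potential at most
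\[
V=m'\psi_ke^{-\eta}(1+6\delta)^l .
\]
The depth is at most $2L$, and $(1+6\delta)^{2L}\le e^\eta$. Hence $1\le V\le e^{2L}$ whenever $m'\ge2$, and every final sublist satisfies \eqref{eq:inv}. The encoder descends this tree using $p_n$ and the true prefix. By \eqref{eq:near}, the true candidate survives. This completes the induction.

Finally, \eqref{eq:inv} gives $W_{i_*}\le2L^8e^{3g}=2L^{98}$. By Lemma~\ref{lem:wills}(i), the positions in the list have diameter at most $2\sqrt{2\pi}L^{98}\mu^{i_*+1}s_n$. Together with \eqref{eq:near}, this proves the lemma.
\end{proof}

It remains to control the reference.

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
By \eqref{eq:norms}, $H+F^\top\Gamma F\preceq\Gamma$. Hence $F$ is a contraction for $|\cdot|_\Gamma$, and
\begin{equation}\label{eq:energy}
\sum_{l\ge0}|F^lx|_H^2\le|x|_\Gamma^2 .
\end{equation}
Let $\E_j$ denote expectation given everything up to the first step of block $j$. Write $[f]=\sum_{j\le J}\E f_j$, and let $O(1)$ denote quantities bounded in $J$. All expectations below are finite, because $h_j$ and $p_n$ are bounded for each fixed $j$ and $n$.

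\emph{One block.} Index the steps of block $j$ by $k=1,\ldots,T$. Let $x_1^0=x^{(j)}$ and $x^0_{k+1}=Fx_k^0+Z_k$. This is the error sequence if the filter stays on. Put $Y_j=\sum_{k\le T}|x_k^0|_H^2$. The filter turns off exactly when $Y_j>h_j^2$, and otherwise $|y|^2=Y_j$.

Conditionally, $Y_j$ is the squared norm of a Gaussian vector. By \eqref{eq:energy}, $\E_jY_j\le Tq_j$. The moment generating function of a Gaussian quadratic form then gives
\begin{equation}\label{eq:tail}
\E_j\exp\big(Y_j/(4Tq_j)\big)\le2 .
\end{equation}

When the filter is off, the error recursion has the extra input $A(I-\Gamma)x_k$. Since $\Gamma\succeq e^{-2L}I$, the $\Gamma$-norm of this input is at most
\[
|x_k|_{I-\Gamma}\le e^L|x_k|_H\le e^L\big(\sqrt{Y_j}+|x_k-x_k^0|_\Gamma\big).
\]
The quantity in parentheses therefore grows by at most $1+e^L$ per step. With $z_j=x^{(j+1)}-F^Tx^{(j)}$, we obtain
\begin{equation}\label{eq:off}
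|x_k|_{I-\Gamma}\le e^{2LT}\sqrt{Y_j},\qquad
|z_j|_\Gamma\le e^{2LT}\sqrt{Y_j}+\rho h_j+\sum_{k\le T}|Z_k|_\Gamma .
\end{equation}
In particular,
\begin{equation}\label{eq:z}
\E_j|z_j|_\Gamma^4\le\Xi\,(q_j+h_j^2)^2 .
\end{equation}
Separating the first $T$ terms in \eqref{eq:q} and using \eqref{eq:energy} gives
\begin{align}
q_{j+1}&\le2\Xi q_j+2|z_j|_\Gamma^2,\label{eq:up}\\
q_j&\le D+\E_jY_j+2\Xi^{-1}\big(q_{j+1}+|z_j|_\Gamma^2\big).\label{eq:down}
\end{align}

\emph{The filter is rarely off.} Step 1 ensures that $h_j^2\le4L^{11}q_j+h_{j-1}^2/4$. Hence
\begin{equation}\label{eq:h}
[h^2]\le6L^{11}[q]+O(1).
\end{equation}
Let $o_j=q_j^2/h_j^2$ if block $j$ overflows, and let $o_j=0$ otherwise. Then $q_j^2/h_j^2\le o_j+q_j$ and $o_{j+1}\le4^{-L^7}q_{j+1}^2/h_j^2$. By \eqref{eq:z} and \eqref{eq:up},
\[
\E_jo_{j+1}\le32\,\Xi^2\,4^{-L^7}(o_j+q_j+h_j^2).
\]
Summing over $j$ and using \eqref{eq:h}, we get $[o]\le\Xi^{-3}[q]+O(1)$.

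If block $j$ does not overflow, then $h_j^2\ge L^7Tq_j$, and \eqref{eq:tail} yields $\E_j(Y_j1\{Y_j>h_j^2\})\le\Xi^{-3}q_j$. If it does overflow, the same expectation is at most $Tq_j\le L^{15}o_j$. Thus
\begin{equation}\label{eq:rare}
\big[Y1\{Y>h^2\}\big]\le\Xi^{-2}[q]+O(1).
\end{equation}

\emph{Energy balance.} The error $e_n$ is independent of $Z_n$. By \eqref{eq:norms},
\[
\E|e_n|_\Theta^2+\E|x_{n+1}|_\Gamma^2=\E|e_n|^2+D .
\]
When the filter is on, $x_n-Gy_k=\Gamma x_n$, whose squared norm is $|x_n|_\Gamma^2-|y_k|^2$. When it is off, $x_n-Gy_k=x_n$, whose squared norm is $|x_n|_\Gamma^2+|x_n|_{I-\Gamma}^2$. At the last step of a block we also use \eqref{eq:jump}.

By \eqref{eq:off}, the expected sum of $|e_n|^2-|x_n|_\Gamma^2$ over block $j$ is therefore at most
\[
\E\big(-\delta Y_j+e^{-L}h_j^2+\Xi\,Y_j1\{Y_j>h_j^2\}\big).
\]
Summing over blocks and applying \eqref{eq:h} and \eqref{eq:rare},
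\begin{equation}\label{eq:balance}
\sum_{n\le JT}\E|e_n|_\Theta^2+\E|x^{(J+1)}|_\Gamma^2+\delta[Y]\le JTD+e^{-L/2}[q]+O(1).
\end{equation}
On the other hand, sum \eqref{eq:down} and use \eqref{eq:z}, \eqref{eq:h} and $q_{J+1}\le D+|x^{(J+1)}|_\Gamma^2$. This gives
\[
[q]\le2JD+2[Y]+\E|x^{(J+1)}|_\Gamma^2+O(1).
\]
Combining this with \eqref{eq:balance},
\[
[q]\le2JD+2L^3\big(JTD+e^{-L/2}[q]\big)+O(1),
\]
and so $[q]\le3L^7JD+O(1)$. Substituting into \eqref{eq:balance} and \eqref{eq:h} proves both assertions.
\end{proof}

\subsection{Small alphabets}\label{sec:small}

A few symbols can be grouped to form a larger one. Only $O(\log L)$ of them are needed, so the resulting delay has polynomial cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging $L$ by a bounded factor changes only $C$. We may thus assume that $L$ is a large integer with $\epsilon\ge1/L$ and $\log M\le L/2$. Let $P$ be feasible with $r(P)\le\log M-\epsilon$. If there is no such $P$, there is nothing to prove.

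Put $P_0=P$ and $P_{i+1}=AP_iA^\top+\Sigma$. This sequence is nondecreasing, so
\[
\frac{\det P_{i+1}}{\det P_i}=\det\Sigma\,\det(P_i^{-1}+A^\top\Sigma^{-1}A)
\]
is nonincreasing. Therefore $\det P_i\le e^{2ir(P)}\det P$. Since $P_i\succeq P$, it follows that $P_i\preceq M^{2i}P$.

Let $\ell$ be the least integer with $M^\ell\ge L^8$. Then $M^\ell\le e^L$. Sampling $\xi_n$ every $\ell$ steps gives a Gaussian linear system with matrix $A^\ell$. For that system, $P$ is feasible with rate at most $\ell r(P)\le\log M^\ell-1/L$. Apply Proposition~\ref{prop:core} to it, with alphabet size $M^\ell$ and weight
\[
\frac1\ell\sum_{i=\ell-1}^{2\ell-2}(A^i)^\top\Theta A^i+\gamma I,\qquad\gamma>0 .
\]
Send each large symbol as $\ell$ small ones. Use the resulting estimate, multiplied by $A^i$, at lags $i=\ell-1,\ldots,2\ell-2$.

The noise that enters during the lag is independent of the estimation error. Letting $\gamma\downarrow0$, we find that the infimum of the distortion is at most
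\[
L^{C\log(2\min\{d,L\})}\max_{i\le2\ell-2}\tr\Theta P_i .
\]
The maximum is at most $M^{4(\ell-1)}\tr\Theta P\le L^{32}\tr\Theta P$. Now take the infimum over $P$.
\end{proof}

\section{Converse}\label{sec:conv}

The volume argument in \cite{KPRS} reveals the noise in advance, and so it cannot exclude $M=a$. We use the fact that fresh noise smooths every conditional density after it has been quantized.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Pass to the quotient by the stable subspace. Then $|\det A|=a$, the initial state has a density $f$, and $Z_1$ is nonconstant.

Let $\varphi$ be the characteristic function of $Z_1$. If $z\ne0$ is in the support of $Z_1-Z_2$, then $|\varphi(\omega)|=1$ forces $\langle\omega,z\rangle\in2\pi\mathbb Z$. Hence $|\varphi|<1$ almost everywhere.

Fix $\lambda>0$ and let $\mathcal A=\{f(X_1)\le\lambda\}$. For a word $w$ of length $n-1$, let $f_w$ be the subprobability density of $X_n$ on the event that $\mathcal A$ occurs and the first $n-1$ symbols spell $w$. With the unitary Fourier transform, set
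\[
\Phi_n=\Big(a^{n-1}\sum_{|w|=n-1}|\hat f_w|^2\Big)^{1/2}.
\]
Then $\|\Phi_1\|_2^2\le\lambda$.

The $n$th symbol splits $f_w$ into nonnegative parts, whose squared $L^2$ norms sum to at most $\|f_w\|_2^2$. Let $g_{wi}$ be the image of the $i$th part under $x\mapsto Ax-BU_n$. This map divides squared $L^2$ norms by $a$, so
\[
a^n\sum_{w,i}\|g_{wi}\|_2^2\le\|\Phi_n\|_2^2 .
\]
Since $Z_n$ is independent of the past, $|\hat f_{wi}|=|\varphi|\,|\hat g_{wi}|$. Consequently,
\[
\|\Phi_n\|_2^2-\|\Phi_{n+1}\|_2^2\ge\int(1-|\varphi|^2)\,\Phi_{n+1}^2 .
\]
Thus $\Phi_n$ is bounded in $L^2$ and tends to zero in $L^2$ on each set $\{|\varphi|\le1-\gamma\}$ with $\gamma>0$. These sets exhaust the space up to a null set, so $\Phi_n\to0$ weakly in $L^2$.

There are $M^{n-1}\le a^{n-1}$ words. By Plancherel's identity and the Cauchy--Schwarz inequality,
\[
\mathbb P[\mathcal A,\ X_n\in\mathcal I]\le\int|\widehat{1_{\mathcal I}}|\sum_{|w|=n-1}|\hat f_w|\le\int|\widehat{1_{\mathcal I}}|\,\Phi_n\longrightarrow0 .
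\]
Finally, $\mathbb P[\mathcal A]\to1$ as $\lambda\to\infty$.
\end{proof}

\section{Removing the rate margin}\label{sec:same}

We show that doubling the permitted cost always saves enough rate for Theorem~\ref{thm:main} to apply.

\begin{proof}[Proof of Theorem~\ref{thm:same}]
The lower bound is \eqref{eq:lower}. For the upper bound, Theorem~\ref{thm:main} reduces the claim to
\begin{equation}\label{eq:double}
\D(\log M-\epsilon)\le2\,\D(\log M),\qquad\epsilon=\frac{\epsilon_0^3}{1000\,d^2}.
\end{equation}
Let $P$ be feasible with $r(P)\le\log M$. If $r(P)\le\log M-\epsilon_0/2$, then $P$ itself has rate at most $\log M-\epsilon$. So assume that $r(P)>\log M-\epsilon_0/2\ge\log a+\epsilon_0/2$.

Choose $\mathsf C$ with $\mathsf C^\top\mathsf C=P^{-1}-(APA^\top+\Sigma)^{-1}$. Then $P_1=P$ is a stationary Kalman filtering covariance for observation matrix $\mathsf C$ and unit observation noise. Replace $\Sigma$ by $\Sigma/2$ and iterate the Riccati map from $P$. The iterates decrease to a stationary covariance with $0\prec P_{1/2}\preceq P$.

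For $\lambda\in\{1/2,1\}$ put
\[
P_\lambda^+=AP_\lambda A^\top+\lambda\Sigma,\qquad
r_\lambda=\frac12\log\frac{\det P^+_\lambda}{\det P_\lambda},\qquad
A_\lambda=AP_\lambda(P_\lambda^+)^{-1}.
\]
The matrix $2P_{1/2}$ is feasible for the original plant and has rate $r_{1/2}$. It remains to show that $r_1-r_{1/2}\ge\epsilon$.

Let $\mathsf G(z)=\mathsf C(zI-A)^{-1}$. The return-difference identity of the Kalman filter \cite{KSH} states that, for almost all $|z|=1$,
\[
\phi_\lambda(z):=\log\det(I+\lambda\mathsf G\Sigma\mathsf G^*)
=2r_\lambda+2\log\left|\frac{\det(zI-A_\lambda)}{\det(zI-A)}\right| .
\]
The matrix $A_\lambda$ is stable, because $P^+_\lambda\succeq A_\lambda P^+_\lambda A_\lambda^\top+\lambda\Sigma$.

Let $z$ be uniform on the unit circle. For any $u\in\mathbb C$, the variable $\log|z-u|$ has mean $\log\max\{1,|u|\}$. Its Fourier series shows that its variance is at most $\pi^2/12<1$. Therefore
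\[
\E\phi_\lambda=2(r_\lambda-\log a),\qquad \E\phi_1\ge\epsilon_0,\qquad\operatorname{Var}\phi_1\le16d^2 .
\]
As $\phi_1\ge0$, the Paley--Zygmund inequality gives $\mathbb P[\phi_1\ge\epsilon_0/2]\ge\epsilon_0^2/(68d^2)$.

The determinant defining $\phi_\lambda$ is convex in $\lambda\ge0$ and equals $1$ at $\lambda=0$. Hence
\[
\phi_1-\phi_{1/2}\ge-\log\frac{1+e^{-\phi_1}}2\ge\frac13\min\{1,\phi_1\}.
\]
Taking expectations gives $r_1-r_{1/2}\ge\epsilon_0^3/(816d^2)$, which proves \eqref{eq:double}.
\end{proof}

\section{Conclusion}

For linear plants with nondegenerate Gaussian noise, the directed-information bound remains informative down to the smallest stabilizing alphabet. It determines the optimal fixed-rate excess cost up to the factor in Theorem~\ref{thm:same}. With a margin $\epsilon$ in rate, the factor is quasi-polynomial in $\epsilon^{-1}\log M$ and independent of the plant. Below that alphabet size, Theorem~\ref{thm:conv} shows that the state escapes every bounded set in probability.

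The scheme is an existence proof. Its constants are large, and its list can be exponentially long in a power of $L$. We do not know whether the factor in Theorem~\ref{thm:main} can be made polynomial in $L$ uniformly in $d$. The only superpolynomial loss in the proof comes from the $O(\log L)$ scales in \eqref{eq:Psi}, each a polynomial factor larger than the last.

\appendices

\section{Proof of Lemma~\ref{lem:norms}}\label{app:norms}

Choose coordinates in which $APA^\top+\Sigma=I$. Then $P\preceq I$ and $\det P=e^{-2R}$. For $\Gamma\succeq0$ put
\[
\Lambda=\Theta+A^\top\Gamma A,\qquad\Gamma'=\Lambda^{1/2}P\Lambda^{1/2}.
\]
We have $0\prec\Gamma'\preceq\Lambda$, $\det\Gamma'=e^{-2R}\det\Lambda$, and
\[
\tr\Gamma'=\tr\Lambda P=D+\tr\Gamma-\tr\Gamma\Sigma .
\]
The continuous map $\Gamma\mapsto\Gamma'$ thus preserves the compact convex set $\{\Gamma\succeq0:\tr\Gamma\le D/\lambda_{\min}(\Sigma)\}$. Brouwer's theorem gives a fixed point, at which $\tr\Gamma\Sigma=D$. Now change coordinates so that the quadratic form $\Lambda$ becomes $I$ and $\Gamma$ becomes diagonal. \qed

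\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\emph{A Gaussian test channel.} Define $u=\mathsf V\zeta$ on $(\mathbb R^d)^T$ recursively by
\[
u_k=\Gamma^{1/2}\zeta_k-H^{1/2}AG_{k-1}u,\qquad G_0=0 .
\]
Then $G_ku=\Gamma AG_{k-1}u+(I-\Gamma)^{1/2}\zeta_k$. Expanding the squares gives
\[
|u_k|^2+|G_ku|^2=|\zeta_k|^2+|AG_{k-1}u|_\Gamma^2 .
\]
Since $|Ax|_\Gamma\le|x|$, it follows that
\[
|G_ku|^2\le\chi_k:=\sum_{l\le k}\big(|\zeta_l|^2-|u_l|^2\big).
\]
In particular, $\mathsf V$ and its leading block submatrices are contractions. The matrix $\mathsf V$ is block triangular with diagonal blocks $\Gamma^{1/2}$. So $\det\mathsf V=e^{-RT}$, and its least singular value is at least $e^{-RT}$.

Let $\zeta$ be standard Gaussian and put $\kappa=\E\chi_T$. Applying $1-t\le-\log t$ to the squared singular values gives $\E\chi_k\le2Rk$. Also $\operatorname{Var}\chi_T\le2\kappa\le4LT$.

Fix $v$, $y$ and $\beta>0$ with $|y|^2\le\beta\le1$. Put
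\[
\theta=\frac{\beta}{\kappa+2\eta T},\qquad \hat y=y+\sqrt\theta\,\mathsf V\zeta,\qquad w=G_T(y-\hat y).
\]
Consider the four conditions
\begin{gather*}
|\chi_T-\kappa|\le\eta T,\qquad
|\langle y,\mathsf V\zeta\rangle|\le\eta T\sqrt\theta,\qquad
\max_k|G_k(y-\hat y)|\le\rho/2,\\
\langle v,w\rangle\le-\tfrac1{10}\sqrt\theta\,e^{-RT}|G_T^\top v| .
\end{gather*}
Each of the first three fails with probability at most $C/L$, by the Chebyshev and Markov inequalities. The fourth holds with probability at least $0.46$, because $\langle v,w\rangle$ is a centered Gaussian with standard deviation at least $\sqrt\theta e^{-RT}|G_T^\top v|$. Call $\hat y$ \emph{good} if all four hold. This has probability at least $1/3$. A good $\hat y$ is admissible and satisfies
\[
|w|^2\le\theta(\kappa+\eta T)\le(1-2\delta)\beta .
\]

The density of $\mathcal N(0,\theta I)$ with respect to the law of $\hat y$ is
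\[
e^{-RT}\exp\Big(\frac{\chi_T}2-\frac{|y|^2}{2\theta}-\frac{\langle y,\mathsf V\zeta\rangle}{\sqrt\theta}\Big).
\]
At good points this is at least $e^{-(R+2.5\eta)T}$. A sample from $\mathcal N(0,\theta I)$ is therefore good with probability at least
\[
\pi_0=\tfrac13e^{-(R+2.5\eta)T}.
\]

\emph{The codebook.} For each $\beta=(1+\delta)^{-i}$, $0\le i\le L^5$, draw $\lceil e^{(R+3\eta)T}\rceil$ independent samples from the corresponding $\mathcal N(0,\theta I)$.

Add a maximal subset of the unit ball whose points are more than $\rho$ apart in the seminorm $\max_k|G_k\cdot|$. The seminorm balls of radius $\rho/2$ around these points are disjoint. By the estimate above with $\beta=1$, each has Gaussian measure at least $\pi_0$. So at most $1/\pi_0$ points are added, and the total number of codewords is at most $N$.

Discard every codeword that is admissible for no point of the unit ball. By maximality, each $|y|\le1$ has an admissible codeword. If $\hat y$ is admissible for such a $y$, then
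\[
G\hat y_k=Gy_k+G_k(\hat y-y)-AG_{k-1}(\hat y-y)
\]
has $\Gamma$-norm at most $1+2\rho\le3\rho$. This proves (a).

For (b), take the least grid value $\beta\ge|y|^2$. It satisfies
\[
e^{-L^2}\le\beta\le(1+\delta)|y|^2+\tfrac12e^{-L}.
\]
The probability $\pi_1$ that none of its samples is good is at most $\exp(-e^{L^3/20}/3)$. Use a good sample if there is one. Otherwise use an admissible point of the separated set, for which $|w|\le\rho$ and $\langle v,w\rangle\le2|G_T^\top v|$. Then
\[
\E\langle v,w\rangle\le\Big(2\pi_1-\frac{1-\pi_1}{10}\sqrt\theta\,e^{-RT}\Big)|G_T^\top v|\le0,
\]
and
\[
\E|w|^2\le(1-2\delta)\beta+\pi_1\rho^2\le(1-\delta)|y|^2+e^{-L}.
\]
This proves (b). \qed

\section{Proof of Lemma~\ref{lem:wills}}\label{app:wills}

Parts (i)--(v) are standard properties of the Wills functional or simple consequences of them; see \cite{Hadwiger,Vitale,Mourtada}. We include short proofs. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$. Then
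\[
W(K/\sqrt t)=\int\sup_{v\in K}\gamma_t(x-v)\,dx .
\]
This is the least total mass of a measure that dominates $\mathcal N(v,tI)$ for every $v\in K$.

Part (i) follows directly from the definition.

For (ii), let $\mathsf M$ be a linear contraction. The Markov kernel $x\mapsto\mathcal N(\mathsf Mx,I-\mathsf M\mathsf M^\top)$ sends $\mathcal N(v,I)$ to $\mathcal N(\mathsf Mv,I)$. It therefore sends a dominating measure for $K$ to one of the same mass for $\mathsf MK$. The second assertion follows from $\operatorname{dist}(\Gamma^{-1/2}x,\Gamma^{-1/2}K)\ge\operatorname{dist}(x,K)$ and a change of variables.

For (iii), the function $\operatorname{dist}(x,\lambda K)$ is jointly convex in $x$ and $\lambda\ge0$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem. Hence $\log W(\lambda K)$ is concave in $\lambda$. It vanishes at $\lambda=0$, which gives the first inequality. Hadwiger's formula \cite{Hadwiger} states that
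\[
W(\lambda K)=\sum_{l=0}^dV_l(K)\,(\lambda/\sqrt{2\pi})^l ,
\]
where the intrinsic volumes $V_l(K)$ are nonnegative. The second inequality is then the Cauchy--Schwarz inequality.

For (iv), convolve the two dominating measures and use $\gamma_1=\gamma_{1-\sigma}*\gamma_\sigma$.

For (v), center the ball at the origin. Let $v_l$ be the points, let $\zeta$ be standard Gaussian, and put $\lambda=L^3/t\ge1$. Then
\[
W(K)\le\E\,e^{\max_l\langle v_l,\zeta\rangle}
\le\Big(\sum_l\E\,e^{\lambda\langle v_l,\zeta\rangle}\Big)^{1/\lambda}
\le e^{L^6/\lambda+\lambda t^2/2}\le e^{2tL^3}.
\]

For (vi), let $K_0=K_-\cap K_+$. If $K_0$ is empty, then so is one of $K_\pm$, and the claim is trivial. Otherwise, for any $x$, the smaller of the two distances $\operatorname{dist}(x,K_\pm)$ equals $\operatorname{dist}(x,K)$. The larger is at least $\operatorname{dist}(x,K_0)$, because the segment between the two nearest points meets $K_0$. Hence
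\[
W(K_-)+W(K_+)\le W(K)+W(K_0).
\]
Let $\Pi$ be the orthogonal projection on $\nu^\perp$. By (i),
\[
W(K_0)\le\big(1+2/\sqrt{2\pi}\big)W(\Pi K_0).
\]

Choose $z\in K$ with $|\langle\nu,z\rangle-\tau|\ge\Delta/2$. For $0\le\lambda\le1/b$, the set $(1-\lambda)K_0+\lambda z$ lies in $K$. It also lies within distance $1$ of the hyperplane
\[
\langle\nu,x\rangle=(1-\lambda)\tau+\lambda\langle\nu,z\rangle .
\]
The integral of $(2\pi)^{-d/2}e^{-\operatorname{dist}(x,K)^2/2}$ over this hyperplane is thus at least
\[
\frac{e^{-1/2}}{\sqrt{2\pi}}\,W\big((1-\lambda)\Pi K_0\big)
\ge\frac{e^{-1/2}}{\sqrt{2\pi}}\,W(\Pi K_0)^{1-\lambda}
\ge\frac{e^{-3/2}}{\sqrt{2\pi}}\,W(\Pi K_0).
\]
Here we used (iii) and $W(\Pi K_0)\le W(K)\le e^b$. These hyperplanes sweep out a slab of width at least $\Delta/(2b)$. Therefore
\[
W(K_0)\le2e^{3/2}\big(\sqrt{2\pi}+2\big)\frac b\Delta\,W(K)\le\frac{41b}\Delta\,W(K).\qquad\qed
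\]

\end{document}
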